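\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ub}{\bar u}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Concavification under Jump Risk: A Sharp Criterion and the Market Envelope for PSAHARA Utilities in L\'evy Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex compensation makes a manager's utility non-concave, and the usual remedy is to replace the utility by its concave envelope. We determine when this is legitimate in L\'evy markets. Our utilities are continuous and nondecreasing on the whole real line, decay like $-|x|^{1+\alpha}$ on the left, grow at most like a sublinear power on the right, and agree with their envelope outside a bounded set, as in the PSAHARA family. Returns have a moment of order $1+\alpha$ and satisfy a no-arbitrage condition. We prove that concavification preserves the value for all horizons and initial wealth levels if and only if an explicit ratio, built from $\alpha$ and the L\'evy triplet, has lower limit zero. We also characterize the function that takes the place of the concave envelope in each such market. In a jump-diffusion with nondegenerate volatility in which every portfolio can jump downward, this function is the concave envelope if $\alpha<1$, an explicit semiconcave envelope if $\alpha=1$, and the utility itself if $\alpha>1$, however rare the jumps are. If, in addition, the risk premium is nonzero and the concave envelope is sufficiently smooth, then for every horizon and initial wealth the non-concave problem has no optimal strategy when $\alpha<1$, and has a strictly smaller value than the concavified problem when $\alpha\ge1$.
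\end{abstract}

\section{Introduction}

A performance fee is a call option on the fund, so the objective of a risk-averse manager is not concave in the fund value. Since Carpenter \cite{C}, such problems have been solved by the concavification principle: one maximizes the expected concave envelope and shows that nothing has been lost. The principle rests on an economic mechanism. A manager who is in the non-concave region shortly before maturity can take a very large position and reach one of its two ends almost at once.

Liu and Shen \cite{LS} combine convex compensation with the SAHARA preferences of \cite{CPV}, which are defined on the whole real line. For the resulting piecewise SAHARA (PSAHARA) utilities they establish the principle in a Black--Scholes market with deterministic coefficients and possibly more Brownian motions than assets. The unspanned risks of that market do not affect the optimal wealth. Price jumps are a source of incompleteness that the manager cannot ignore, because a very large position is exposed to them. If wealth must stay nonnegative, jumps simply bound the leverage \cite{LLP}. On the whole real line there is no such bound, and the outcome depends on how the utility weighs a very rare and very large loss.

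We settle this question for L\'evy markets. Throughout, the utility behaves like $-|x|^{1+\alpha}$ at $-\infty$, and Assumptions \ref{as:market} and \ref{as:utility} below are in force. There are four contributions.

First, we identify the correct substitute for the concave envelope (Theorem \ref{thm:envelope}). It is the smallest majorant of the utility that large positions cannot improve, and we call it the \emph{market envelope}. It is the limit of the value function at maturity, and substituting it for the utility never changes the value.

Second, we give a necessary and sufficient condition for the market envelope to be the concave envelope, and hence for concavification to preserve the value (Theorem \ref{thm:criterion}). In a jump-diffusion with nondegenerate volatility in which every portfolio can jump downward, the condition is $\alpha<1$. The size and frequency of the jumps are irrelevant. We compute the market envelope in the other regimes as well (Theorem \ref{thm:explicit}). It can be a semiconcave envelope, a majorant that is superharmonic for stable generators, or the utility itself.

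Third, we show that the failure is not confined to short horizons (Theorem \ref{thm:allT}). Suppose that the risk premium is nonzero, the concave envelope is sufficiently smooth, and every portfolio can jump downward and has either a Brownian part or arbitrarily small downward jumps, in the sense of that theorem. Then no strategy attains the concavified value, whatever the horizon and the initial wealth. Either the values differ, or they agree and the original problem has no solution.

Fourth, we apply these results to the ``2--20'' scheme in a jump-diffusion with jumps of both signs (Theorem \ref{thm:fund}). For $\alpha>1$, the gain from gambling at the strike vanishes like $T^{(\alpha-1)/(2\alpha)}$ as the horizon $T$ shrinks.

We now relate this to earlier work. Reichlin \cite{R} treats concavification under one fixed pricing measure. Bichuch and Sturm \cite{BS} consider incomplete semimartingale markets and utilities bounded from the left in their domain, and prove the principle when the dual optimizer has no atoms. Recent work on PSAHARA-type problems, such as \cite{LSS}, remains in Brownian markets. Known failures in continuous time come from restrictions on trading. The principle survives one-sided portfolio bounds \cite{BCX}, but not two-sided bounds \cite{DKQW} or transaction costs \cite{QY}; see \cite{GK} for search frictions. In our market, trading is continuous, costless and unconstrained. To our knowledge, neither a criterion for jump markets nor the threshold $\alpha=1$ has appeared before. The market envelope is a face-lift in the sense of \cite{BCS}, \cite[Chapter 4]{P} and \cite{LSZ}. Its dependence on the tail of the utility is what distinguishes it here.

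Section \ref{sec:example} presents the hedge fund example and Section \ref{sec:model} the model. Section \ref{sec:main} contains the market envelope and the criterion. Section \ref{sec:analysis} analyzes optimal strategies, and Section \ref{sec:application} returns to the example. The proofs are in Appendix \ref{sec:proofs}.

\section{Motivating Example in Hedge Funds}\label{sec:example}

Following \cite{LS}, let the manager have a SAHARA preference $\hat U$, given up to a constant by
\[
\hat U'(x)=\Big(x-d+\sqrt{\beta^2+(x-d)^2}\Big)^{-\alpha},\qquad \alpha,\beta>0,\ d\in\R .
\]
The manager receives a management fee at rate $v>0$ and a performance fee at rate $w>0$ above a benchmark $B$. The utility of the terminal fund value $x$ is
\begin{equation}\label{eq:fund}
U(x)=\hat U\big(vx+w(x-B)^+\big).
\end{equation}
This function is smooth and strictly concave on each side of $B$ and has a convex kink at $B$. Its concave envelope replaces the graph over an interval $(a_1,a_2)\ni B$ by a segment that is tangent at both ends. Since $\hat U'(x)\sim(2|x|/\beta^2)^\alpha$ as $x\to-\infty$,
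\begin{equation}\label{eq:fundtail}
U(x)\sim-A|x|^{1+\alpha}\quad(x\to-\infty),\qquad A=\frac{2^\alpha v^{1+\alpha}}{(1+\alpha)\beta^{2\alpha}} .
\end{equation}

A heuristic calculation suggests what jumps do. With a large amount $\pi$ in the stock, the Brownian motion carries the fund out of $(a_1,a_2)$ in a time of order $\pi^{-2}$. The chance of an adverse jump in that time is also of order $\pi^{-2}$, and such a jump costs utility of order $|\pi|^{1+\alpha}$. The expected cost of the gamble is thus of order $|\pi|^{\alpha-1}$. As $|\pi|\to\infty$, it vanishes for $\alpha<1$, stays of order one for $\alpha=1$, and explodes for $\alpha>1$. The theorems below account for all strategies, not just this one.

\section{Model Setting}\label{sec:model}

Fix $\alpha>0$ and put $p=1+\alpha$.

\subsection{Market Model}

All amounts are expressed in money at maturity, so the riskless rate does not appear. The cumulative excess returns of $m$ risky assets form a L\'evy process
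\[
R_t=bt+\sigma \mathbf W_t+\int_0^t\!\!\int_{\R^m}z\,\big(N(\dd s,\dd z)-\nu(\dd z)\,\dd s\big).
\]
Here $b\in\R^m$ is the risk premium, $\sigma$ is an $m\times q$ matrix, $\mathbf W$ is a $q$-dimensional Brownian motion, and $N$ is an independent Poisson random measure with L\'evy measure $\nu$. The filtration is the augmented one generated by $\mathbf W$ and $N$. The case $\nu=0$ is the market of \cite{LS} with constant coefficients.

\begin{assumption}\label{as:market}
(i) $\int_{|z|>1}|z|^p\,\nu(\dd z)<\infty$.

(ii) For each $\pi\ne0$, either $\sigma^\top\pi\neq0$ or $\nu(\pi^\top z\ne0)>0$.

(iii) There are $\theta\in\R^q$ and a positive function $\eta$, bounded and bounded away from zero, such that $\int(\eta-1)^2\,\dd\nu<\infty$ and $b=\sigma\theta+\int z(1-\eta(z))\,\nu(\dd z)$.
\end{assumption}

Part (ii) excludes redundant assets, and part (iii) provides an equivalent martingale measure. Several results use the further condition that every portfolio can jump downward:
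\begin{equation}\tag{D}
\nu(\pi^\top z<0)>0\qquad\text{for every }\pi\neq0 .
\end{equation}
With one asset, (D) means that jumps of both signs occur.

\begin{remark}
Parts (ii) and (iii) are automatic if $\sigma\sigma^\top$ is positive definite, and also under (D). In the latter case, consider the vectors $\int zh\,\dd\nu$ with $h\ge0$ bounded and compactly supported in $\R^m\setminus\{0\}$. They form a convex cone that lies in no half-space, so the cone contains $-b$. Take $\theta=0$ and $\eta=1+h$.
\end{remark}

A strategy is a predictable process $\pi$ of amounts held in the risky assets. Its wealth is $X_t=x+\int_0^t\pi_s^\top\dd R_s$. It is \emph{admissible} on $[0,T]$ if
\[
\int_0^T|\pi_t|^{p\vee2}\,\dd t<\infty\ \text{ a.s.}\qquad\text{and}\qquad \E\sup_{t\le T}(X_t^-)^p<\infty .
\]
The admissible strategies form a convex set that does not depend on $x$ and contains the constant strategies.

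\subsection{Utility Functions}

We write $U^{**}$ for the concave envelope of $U$, and $G=U^{**}-U$.

\begin{assumption}\label{as:utility}
The function $U:\R\to\R$ is continuous and nondecreasing, and does not attain its supremum. It equals $U^{**}$ outside a bounded set. For some $A,C>0$ and $\gamma\in(0,1)$,
\[
\lim_{x\to-\infty}U(x)/|x|^p=-A,\qquad U(x)\le C(1+x^\gamma)\quad(x\ge0).
\]
\end{assumption}

Every PSAHARA utility whose two unbounded pieces have positive risk aversion parameters satisfies this assumption, with $\alpha$ the parameter of the leftmost piece. Indeed, its slope tends to $\infty$ on the left and to $0$ on the right, and is bounded away from both on compact sets. Tangent lines at distant points therefore lie above the whole graph.

The original and the concavified value functions are
\[
u(T,x)=\sup_\pi\E[U(X_T)],\qquad \ub(T,x)=\sup_\pi\E[U^{**}(X_T)],
\]
with suprema over admissible strategies. Both are finite by Lemma \ref{lem:value}.

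\section{The Market Envelope and the Criterion}\label{sec:main}

\subsection{Main Results}

For a position $\pi\in\R^m$, define
\begin{align*}
\Sigma(\pi)&=|\sigma^\top\pi|^2+\int_{|\pi^\top z|\le1}(\pi^\top z)^2\,\nu(\dd z),\\
J(\pi)&=\int_{\pi^\top z>1}\pi^\top z\,\nu(\dd z)+\int_{\pi^\top z<-1}|\pi^\top z|^p\,\nu(\dd z),
\end{align*}
and $\Lambda=1+\Sigma+J$. The quantity $\Sigma$ is the speed at which small moves spread the wealth. The quantity $J$ is the rate at which large moves cost utility. A large loss is charged at the power $p$. A large gain is charged linearly, because the manager pays for it through the drift and values it sublinearly. The generator of the wealth under the position $\pi$ is
\[
\LL^\pi g(x)=\pi^\top b\,g'(x)+\tfrac12|\sigma^\top\pi|^2g''(x)+\int\big[g(x+\pi^\top z)-g(x)-\pi^\top z\,g'(x)\big]\nu(\dd z).
\]
A \emph{mollifier} is a smooth probability density $\rho$ with compact support in $(0,1)$. We write $g^\rho(x)=\int g(x+s)\rho(s)\,\dd s$.

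\begin{definition}
A continuous function $H$ with $U\le H\le U^{**}$ is \emph{gambling-proof} if
\[
\limsup_{|\pi|\to\infty}\frac{\LL^\pi H^\rho(x)}{\Lambda(\pi)}\le0\qquad\text{for all }x\in\R\text{ and all mollifiers }\rho .
\]
\end{definition}

\begin{theorem}\label{thm:envelope}
Under Assumptions \ref{as:market} and \ref{as:utility} there is a smallest gambling-proof function $U^R$, the market envelope. For all $x\in\R$ and $T>0$,
\[
\lim_{\tau\downarrow0}u(\tau,x)=U^R(x),\qquad u(T,x)=\sup_\pi\E[U^R(X_T)].
\]
\end{theorem}

Whether $U^R$ is concave is decided by the following condition:
\begin{equation}\tag{G}
\text{there are positions }\pi_n\text{ with }|\pi_n|\to\infty\text{ and }J(\pi_n)/\Sigma(\pi_n)\to0 .
\end{equation}
It involves the utility only through $\alpha$, and it does not involve the risk premium.

\begin{theorem}\label{thm:criterion}
Let Assumptions \ref{as:market} and \ref{as:utility} hold, and let $U$ be non-concave. Then $u(T,x)=\ub(T,x)$ for all $T>0$ and $x\in\R$ if and only if {\rm(G)} holds. More precisely:
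\begin{enumerate}
\item[(a)] if {\rm(G)} holds, then $U^R=U^{**}$;
\item[(b)] if {\rm(G)} fails and $U(x)<U^{**}(x)$, then $\lim_{T\downarrow0}\big(\ub(T,x)-u(T,x)\big)=U^{**}(x)-U^R(x)>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:jd}
If $\sigma\sigma^\top$ is positive definite, then {\rm(G)} holds if and only if $\alpha<1$ or {\rm(D)} fails.
\end{corollary}

Thus, in the Merton and Kou jump-diffusions with jumps of both signs and a finite $p$th moment, concavification preserves the value exactly when $\alpha<1$. If a single stock with a Brownian part can only jump down, the value is preserved for every $\alpha$, because a short position has no downward jumps. This parallels the case of one-sided bounds in \cite{BCX}.

When (G) fails, the market envelope can still be computed in the standard models.

\begin{theorem}\label{thm:explicit}
Let Assumptions \ref{as:market} and \ref{as:utility} hold.
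\begin{enumerate}
\item[(a)] If $\sigma\sigma^\top$ is positive definite and $\alpha=1$, then
\[
U^R(x)=\Big(U-\frac\kappa2(\cdot)^2\Big)^{**}(x)+\frac\kappa2x^2,\qquad
\kappa=2A\min_{|e|=1}\frac{\int((e^\top z)^-)^2\,\nu(\dd z)}{|\sigma^\top e|^2}.
\]
\item[(b)] Suppose {\rm(D)} holds. If $\alpha>1$, or if $\sigma=0$ and $\int|z|^p\,\nu(\dd z)<\infty$, then $U^R=U$.
\item[(c)] Let $m=1$ and $\sigma=0$. Suppose that near the origin $\nu$ has a density $k(z)|z|^{-1-Y}$, where $0\le Y<2$ and $k$ has one-sided limits $k_\pm\in(0,\infty)$ at $0$. Then {\rm(G)} fails. If $Y\le p$, then $U^R=U$. If $Y>p$, then $U^R$ is the smallest continuous $H$ between $U$ and $U^{**}$ such that
\begin{equation}\label{eq:stable}
\int\big[H^\rho(x+y)-H^\rho(x)-y(H^\rho)'(x)\big]\,\frac{k_{\pm\operatorname{sgn}y}}{|y|^{1+Y}}\,\dd y\le0
\end{equation}
for both choices of sign, all $x$ and all mollifiers $\rho$.
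\end{enumerate}
\end{theorem}

In (a), the segments of the concave envelope give way to convex parabolic arcs of curvature $\kappa$. Part (c) covers the variance gamma ($Y=0$), normal inverse Gaussian ($Y=1$) and CGMY models with a finite $p$th moment. In these models the principle fails for every $\alpha$.

\subsection{Technical Discussions}

Condition (G) resembles L\'evy's criterion for the domain of partial attraction of the normal law \cite{L}, with the large jumps weighted by their utility cost. It does not require a Brownian part. For $\sigma=0$ and $\nu(\dd z)=|z|^{-3}(\log|z|)^{-2}\one_{\{|z|<1/2\}}\dd z$, we have $\Sigma(\pi)\asymp\pi^2/\log|\pi|$. If $\alpha<1$, we also have $J(\pi)\asymp\pi^2/\log^2|\pi|$, so (G) holds.

The proofs need neither a dual optimizer nor smoothness of the value functions. The operators $\LL^\pi$ commute with translations, so mollified value functions are classical supersolutions of the Bellman equation. This is a simple instance of Krylov's regularization \cite{K}. The central estimate is Lemma \ref{lem:penalty}: when (G) fails, the concavified value function penalizes a position at a rate comparable to $\Lambda(\pi)$. That is also the largest rate at which the position can change the expectation of a smooth bump. A small bump can therefore be subtracted from $\ub$ near maturity without losing control of any strategy.

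\section{Analysis of Optimal Strategies}\label{sec:analysis}

Theorem \ref{thm:criterion} leaves two questions open. When (G) fails, could the values still agree at a long horizon, or far from the non-concave region? When (G) holds, does a solution of the concavified problem solve the original one, as it does in \cite{LS}? Under the following hypotheses, both answers are negative.

\begin{theorem}\label{thm:allT}
Let Assumptions \ref{as:market} and \ref{as:utility} and condition {\rm(D)} hold, with $U$ non-concave and $b\ne0$. Suppose that
\begin{enumerate}
\item[(i)] $(U^{**})'$ is locally Lipschitz and $|(U^{**})''(x)|\le C(1+(x^-)^p)$ a.e.;
\item[(ii)] either $\sigma\sigma^\top$ is positive definite, or $\nu(-\epsilon<\pi^\top z<0)>0$ for all $\pi\ne0$ and $\epsilon>0$.
\end{enumerate}
Then the following hold for every $T>0$ and $x\in\R$.
\begin{enumerate}
\item[(a)] For each $K$ there are $0<r<r'<\infty$ such that any optimal strategy of the concavified problem satisfies $r\le|\pi_t|\le r'$ a.e.\ on $\{|X_t|\le K\}$. Its terminal wealth lies in $\{U<U^{**}\}$ with positive probability.
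\item[(b)] If {\rm(G)} holds, then $u(T,x)=\ub(T,x)$, but no admissible strategy attains $u(T,x)$.
\item[(c)] If {\rm(G)} fails, then $u(T,x)<\ub(T,x)$.
\end{enumerate}
\end{theorem}

Without jumps, the optimal position in the non-concave region grows without bound near maturity, and this is how the wealth leaves the region. Part (a) shows that jump risk removes this growth from the concavified problem for every $\alpha$. When (G) holds, the manager can still finish with a nearly free gamble, but a faster gamble is cheaper and there is no fastest one.

\begin{remark}
Hypothesis (i) excludes concave kinks of $U^{**}$. Theorems \ref{thm:envelope}--\ref{thm:explicit} allow them. We make no claim about the existence of optimal strategies when (G) fails, nor about markets with random characteristics.
\end{remark}

\section{Application: The Motivating Example Revisited}\label{sec:application}

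\begin{theorem}\label{thm:fund}
Let $U$ be given by \eqref{eq:fund}. Consider one risky asset with $b>0$, $\sigma>0$, jumps of both signs, and $\int_{|z|>1}|z|^{1+\alpha}\nu(\dd z)<\infty$.
\begin{enumerate}
\item[(a)] If $\alpha<1$, then for all $T>0$ and $x\in\R$ we have $u(T,x)=\ub(T,x)$, and there is no optimal strategy.
\item[(b)] If $\alpha=1$, then $u(T,x)<\ub(T,x)$ for all $T>0$ and $x\in\R$. The market envelope is the one in Theorem \ref{thm:explicit}(a), with
\[
\kappa=\frac{2v^2}{\beta^2\sigma^2}\min\Big\{\int_{z<0}z^2\,\nu(\dd z),\ \int_{z>0}z^2\,\nu(\dd z)\Big\},
\]
and $U(B)<U^R(B)<U^{**}(B)$.
\item[(c)] If $\alpha>1$, then $u(T,x)<\ub(T,x)$ for all $T>0$ and $x\in\R$, and $U^R=U$. Moreover, there are $c,C>0$ such that for all small $T$,
\[
c\,T^{\frac{\alpha-1}{2\alpha}}\le u(T,B)-U(B)\le C\,T^{\frac{\alpha-1}{2\alpha}} .
\]
\end{enumerate}
\end{theorem}

The application in \cite{LS} uses $\alpha=2$. Without jumps, a manager at the benchmark gains the full amount $U^{**}(B)-U(B)$ from gambling, however little time remains. With jumps of both signs, of any intensity, the gain is of order $T^{1/4}$. The lower bound in (c) is attained by a position of order $T^{-1/(2\alpha)}$. The option therefore still rewards large positions at the strike, but the reward disappears at maturity.

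\appendix
\section{Proofs}\label{sec:proofs}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on a bound $\bar T$ for the horizon and a bound $K$ for the wealth. Inside integrals against $\nu$ we write $y=\pi^\top z$. We set $u(0,\cdot)=U$, $\ub(0,\cdot)=U^{**}$ and
\[
\|g\|_*=\sup_{x}\frac{|g(x)|}{1+x^++(x^-)^p}.
\]

\subsection{Estimates on the Value Functions}

\begin{lemma}\label{lem:value}
Let $V$ be $u$ or $\ub$, and let $\tau\in[0,\bar T]$.
\begin{enumerate}
\item[(a)] $V$ is nondecreasing in both variables, $U\le u\le\ub$, and $\ub(\tau,\cdot)$ is concave. Moreover, $\ub(\tau,x)\le C(1+(x^+)^\gamma)-c(x^-)^p$ for all $x$.
\item[(b)] The functions $V(\tau,\cdot)$ are equicontinuous on $[-K,K]$. The slopes of $\ub(\tau,\cdot)$ there lie in $[c,C]$.
\item[(c)] $0\le\ub(\tau,\cdot)-U^{**}\le C\sqrt\tau$ on $[-K,K]$, and $\|\ub(\tau,\cdot)-U^{**}\|_*\to0$ as $\tau\downarrow0$.
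\item[(d)] $V(t+\tau,x)\ge\E[V(\tau,X_t)]$ for every strategy that is admissible on $[0,t]$.
\item[(e)] Under hypothesis (i) of Theorem \ref{thm:allT}, $\ub(\tau,x)+Cx^2$ is convex on $[-K,K]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be the stochastic exponential of $-\theta^\top\mathbf W+\int\!\!\int(\eta-1)(N-\nu\,\dd s)$. For each real $k$ we have $\E\xi_\tau^k=e^{c_k\tau}$ with $c_k$ finite. Under the measure $\Q$ with density process $\xi$, an admissible wealth process is a local martingale. It is bounded below by a $\Q$-integrable variable, by H\"older's inequality, so $\E^\Q X_\tau\le x$. Put $M=\|X_\tau^-\|_{L^p(\p)}$ and $p'=p/(p-1)$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
x^-\le\E^\Q X_\tau^-\le\|\xi_\tau\|_{p'}M,\qquad \E(X_\tau^+)^\gamma\le C(\E^\Q X_\tau^+)^\gamma\le C(x^++M)^\gamma .
\end{equation}
Hence, for each $A'<A$,
\begin{equation}\label{eq:apriori}
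\E[U^{**}(X_\tau)]\le C_{A'}\big(1+(x^+)^\gamma\big)-A'M^p .
\end{equation}

(a) The bound follows from \eqref{eq:holder} and \eqref{eq:apriori}. The rest holds because the manager may stop trading and the admissible set is convex and independent of $x$.

(b) In both suprema it suffices to use strategies with $\E[U^{**}(X_\tau)]\ge U(x)-1$. For bounded $x$, these satisfy
\begin{equation}\label{eq:good}
\E(X_\tau^-)^p+\E(X_\tau^+)^\gamma\le C .
\end{equation}
For $0\le h\le1$, concavity gives $U^{**}(a)-U^{**}(a-h)\le Ch(1+(a^-)^p)$. Also, $G$ is uniformly continuous. Using the same strategy from $x$ and from $x-h$ proves equicontinuity. By \eqref{eq:good}, there is a constant $a$ with $\p(X_\tau\le a)\ge1/2$. Therefore
\[
\ub(\tau,x+1)-\ub(\tau,x)\ge\tfrac12\big(U^{**}(a+1)-U^{**}(a)\big)>0 .
\]
Concavity and local boundedness now give both slope bounds.

(c) The convex function $U^*(\lambda)=\sup_x(U(x)-\lambda x)$ and its slopes are bounded by $C(\lambda^C+\lambda^{-C})$ on $(0,\infty)$. We have $\ub(\tau,x)\le\E[U^*(\lambda\xi_\tau)]+\lambda x$. If $\lambda$ is a supergradient of $U^{**}$ at $x$, then $U^*(\lambda)+\lambda x=U^{**}(x)$. Since $\|\xi_\tau-1\|_2\le C\sqrt\tau$, the local bound follows. As $x\to+\infty$, the difference $\ub-U^{**}$ is $o(x)$ uniformly in $\tau$, by (a). For $x<0$, \eqref{eq:holder} and \eqref{eq:apriori} give $\ub(\tau,x)\le C_{A'}-A'\|\xi_\tau\|_{p'}^{-p}|x|^p$. Here $A'<A$ is arbitrary and $\|\xi_\tau\|_{p'}\to1$, which proves convergence in $\|\cdot\|_*$.

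(d) Split $[-n,n]$ into finitely many short intervals. If $X_t$ lies in one of them, continue with a time-shifted strategy that is nearly optimal for its left endpoint. If $|X_t|>n$, stop trading. The resulting strategy is admissible. By monotonicity and (b),
\[
V(t+\tau,x)\ge\E[V(\tau,X_t);|X_t|\le n]+\E[U(X_t);|X_t|>n].
\]
Let $n\to\infty$, using that $U(X_t)^-$ is integrable.

(e) Use a nearly optimal strategy for $x$ from $x+h$ and from $x-h$, where $|h|\le1$. By \eqref{eq:good}, $\ub(\tau,x+h)+\ub(\tau,x-h)-2\ub(\tau,x)\ge-Ch^2$.
\end{proof}

Fix a mollifier $\chi$. For $\delta\in(0,1)$, a mollifier $\rho$ and $\tau\ge\delta$, set
\[
V^{\delta,\rho}(\tau,x)=\int\!\!\int V(\tau-\delta s,x+s')\,\chi(s)\rho(s')\,\dd s\,\dd s' .
\]
This function is smooth, and it and its derivatives are $O(1+|x|^p)$ locally uniformly in $\tau$. Lemma \ref{lem:value}(d) with a constant position gives $V^{\delta,\rho}(\tau+t,x)\ge\E[V^{\delta,\rho}(\tau,x+\pi^\top R_t)]$. Differentiating at $t=0$ yields
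\begin{equation}\label{eq:super}
\partial_\tau V^{\delta,\rho}\ge\LL^\pi V^{\delta,\rho}\quad\text{for all }\pi\in\R^m,\qquad\text{and in particular }\partial_\tau V^{\delta,\rho}\ge0 .
\end{equation}

\subsection{Estimates on the Generator}

\begin{lemma}\label{lem:gen}
\begin{enumerate}
\item[(a)] $|\pi|\le C\Lambda(\pi)$, and $\Lambda(s\pi)\asymp\Lambda(\pi)$ for each fixed $s>0$.
\item[(b)] For $g\in C^2$ and $|x|\le K$, we have $|\LL^\pi g(x)|\le C\big(\|g\|_*+\|g\|_{C^2[-K-1,K+1]}\big)\Lambda(\pi)$. For continuous $g$ and $|x|\le K$,
\[
|\LL^\pi g^\rho(x)|+|\partial_x\LL^\pi g^\rho(x)|\le C_\rho\|g\|_*\Lambda(\pi).
\]
\item[(c)] Under {\rm(D)}, for each $L>0$ we have $\int_{y<-L}|y|^p\,\dd\nu\ge c|\pi|^p$ for all large $|\pi|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Lambda(\pi)=1+|\sigma^\top\pi|^2+\int j(y)\,\dd\nu$, where $j(y)$ equals $y^2$ on $[-1,1]$, $y$ on $(1,\infty)$ and $|y|^p$ on $(-\infty,-1)$. Then $j(sy)\asymp j(y)$. Also $j(ry)\ge rj(y)$ for $r\ge1$. By Assumption \ref{as:market}(ii), the continuous function $\Lambda-1$ has a positive minimum on the unit sphere. This proves (a).

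In (b), the integrand of $\LL^\pi g(x)$ is bounded by a multiple of $j(y)$, and (a) controls the drift term. The second bound follows because $\LL^\pi$ commutes with $\partial_x$ and each derivative of $g^\rho$ has $\|\cdot\|_*$-norm at most $C_\rho\|g\|_*$.

For (c), apply Fatou's lemma along any sequence with $|\pi_n|\to\infty$ and $\pi_n/|\pi_n|$ convergent.
\end{proof}

\begin{lemma}\label{lem:penalty}
Let $F$ be $(U^{**})^\rho$ or $\ub^{\delta,\rho}(\tau,\cdot)$ with $\tau\le\bar T$. The following hold on $[-K,K]$ for all $\pi$, with constants independent of $\delta$, $\rho$ and $\tau$.
\begin{enumerate}
\item[(a)] $\LL^\pi F\le C|\pi|$.
\item[(b)] If {\rm(G)} fails, then $\LL^\pi F\le C-c\Lambda(\pi)$.
\item[(c)] If {\rm(D)} holds, then $\LL^\pi F\le C-c|\pi|^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:value}, $F$ is concave and obeys the tail bound in part (a) of that lemma. On $[-K,K]$ it satisfies $|F|\le C$ and $c\le F'\le C$. Let $D(y)=F(x)+yF'(x)-F(x+y)\ge0$. Then
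\begin{equation}\label{eq:bregman}
\LL^\pi F(x)\le\pi^\top b\,F'(x)-\int D(y)\,\dd\nu ,
\end{equation}
which gives (a). For large $L$, we have $D(y)\ge c|y|^p$ when $y<-L$. So (c) follows from Lemma \ref{lem:gen}(c).

For (b), insert $\pi^\top b=\theta^\top\sigma^\top\pi+\int y(1-\eta)\,\dd\nu$ into \eqref{eq:bregman}:
\[
\LL^\pi F(x)\le C|\sigma^\top\pi|-\int\big[D(y)-(1-\eta)yF'(x)\big]\dd\nu .
\]
For $|y|\le L$ the bracket is at least $-C|y||1-\eta|$, which we integrate by the Cauchy--Schwarz inequality. For $|y|>L$ we write the bracket as $F(x)-F(x+y)+\eta yF'(x)$. If $L$ is large, this is at least $cy$ for $y>L$ and at least $c|y|^p$ for $y<-L$. Hence
\[
\LL^\pi F(x)\le C\sqrt{\Sigma(\pi/L)}-cJ(\pi/L).
\]
If (G) fails, then $J\ge c\Sigma$ outside a bounded set. For large $|\pi|$, the right side is thus at most $C-c\Lambda(\pi/L)$, and Lemma \ref{lem:gen}(a) applies. For bounded $\pi$, use (a).
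\end{proof}

We use It\^o's formula in the following form. Let $\Phi\in C^{1,2}([0,S]\times\R)$ with $|\Phi|\le C(1+|x|^p)$, and let $\pi$ be admissible. Then $\Phi(t,X_t)-\int_0^t(\partial_t+\LL^{\pi_s})\Phi(s,X_s)\,\dd s$ is a local martingale. The compensators are finite because $\int|\pi_s|^{p\vee2}\dd s<\infty$. Suppose that $\Phi\ge-C(1+(x^-)^p)$ and $(\partial_t+\LL^\pi)\Phi(t,x)\le C_1-h(x,\pi)$, where $C_1\ge0$ and $h\ge0$. Localization and Fatou's lemma then give
\begin{equation}\label{eq:verify}
\E[\Phi(S,X_S)]+\E\int_0^Sh(X_t,\pi_t)\,\dd t\le\Phi(0,x)+C_1S .
\end{equation}

\begin{lemma}\label{lem:regret}
Let $h\ge0$ be a Borel function on $\R^m$, and let $\pi$ be admissible on $[0,T]$. Put $I(h)=\E\int_0^T\one_{\{|X_t|\le K\}}h(\pi_t)\,\dd t$.
\begin{enumerate}
\item[(a)] Suppose that $(\partial_\tau-\LL^{\pi'})\ub^{\delta,\rho}\ge h(\pi')$ on $[\delta,T]\times[-K,K]$ for all $\pi'\in\R^m$, $\delta$ and $\rho$. Then $\ub(T,x)-\E[U^{**}(X_T)]\ge I(h)$.
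\item[(b)] Let $f\in C^{1,2}$ be nonnegative and supported in $[0,T]\times[-K,K]$. Suppose that $(\partial_t+\LL^{\pi'})f\ge-h(\pi')$ on that set for all $\pi'\in\R^m$. Then $\E[f(T,X_T)]\ge f(0,x)-I(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\rho$ supported in $(0,\delta)$. Apply \eqref{eq:verify} with $\Phi(t,\cdot)=\ub^{\delta,\rho}(T-t,\cdot)$ and $S=T-\delta$, using \eqref{eq:super} outside $[-K,K]$. We have $\Phi(S,\cdot)\ge U^{**}$ and $\Phi(0,x)\le\ub(T,x+\delta)$. Since $X$ a.s.\ has no jump at $T$, Fatou's lemma gives the claim as $\delta\downarrow0$.

(b) Outside $[-K,K]$, we have $(\partial_t+\LL^{\pi'})f=\int f(t,x+y)\,\dd\nu\ge0$. Localize in It\^o's formula and use that $f$ is bounded.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:envelope} and \ref{thm:criterion}}

Define $H_0=\lim_{\tau\downarrow0}u(\tau,\cdot)$. By Lemma \ref{lem:value}, this decreasing limit is continuous and lies between $U$ and $U^{**}$, and the convergence is locally uniform. Outside a bounded set, $H_0=U^{**}$ and $0\le u(\tau,\cdot)-H_0\le\ub(\tau,\cdot)-U^{**}$. Therefore $\|u(\tau,\cdot)-H_0\|_*\to0$.

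\emph{Step 1: $H_0$ gives the same value as $U$.} For an admissible strategy, Lemma \ref{lem:value}(d) gives
\[
u(T,x)\ge\E[u(\delta,X_{T-\delta})]\ge\E[H_0(X_{T-\delta})].
\]
By Fatou's lemma, $u(T,x)\ge\E[H_0(X_T)]$. The reverse inequality between the values holds because $H_0\ge U$.

\emph{Step 2: $H_0$ is gambling-proof.} By \eqref{eq:super} and Lemma \ref{lem:gen}(b),
\[
\LL^\pi H_0^\rho(x)\le\partial_\tau u^{\delta,\rho}(2\delta,x)+C_\rho\|u(2\delta,\cdot)-H_0\|_*\,\Lambda(\pi).
\]
Divide by $\Lambda(\pi)$, let $|\pi|\to\infty$, and then let $\delta\downarrow0$.

\emph{Step 3: under {\rm(G)}, every gambling-proof $H$ equals $U^{**}$.} Take $\pi_n$ as in (G), with $\pi_n/|\pi_n|\to e$ along a subsequence. If $\sigma^\top e\ne0$, then $\Sigma(\pi_n)\ge c|\pi_n|^2$. Otherwise $\nu(e^\top z\ne0)>0$, and Fatou's lemma gives $J(\pi_n)\ge c|\pi_n|$. In both cases $|\pi_n|=o(\Sigma(\pi_n))$.

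Suppose that $g=H^\rho$ has $g''(x)>0$. Choose $s\in(0,1)$ and $c_1>0$ with $g''\ge2c_1$ on $[x-s,x+s]$. Treating the jumps with $|\pi_n^\top z|\le1$ by Taylor's formula, we obtain
\[
\LL^{s\pi_n}g(x)\ge c_1s^2\,\Sigma(\pi_n)-CJ(\pi_n)-C|\pi_n| .
\]
Since $\Lambda(s\pi_n)\le C\Sigma(\pi_n)$, this contradicts the definition of gambling-proof. So every $H^\rho$ is concave. Hence $H$ is concave and $H=U^{**}$. With Steps 1 and 2, this proves Theorem \ref{thm:envelope} under (G), Theorem \ref{thm:criterion}(a), and $u=\ub$.

\emph{Step 4: if {\rm(G)} fails, then $H_0\le H$ for every gambling-proof $H$.} Fix $\rho$ and $\epsilon\in(0,1)$. The function $f=(U^{**}-H)^\rho$ is smooth and nonnegative. Choose $K$ so that its support lies in $(-K,K)$. For $\tau\in[\delta,2\delta]$, put
\[
\Psi(\tau,\cdot)=\ub^{\delta,\rho}(\tau,\cdot)-(1-\epsilon)f
=(1-\epsilon)H^\rho+\epsilon(U^{**})^\rho+\big[\ub^{\delta,\rho}(\tau,\cdot)-(U^{**})^\rho\big].
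\]
We estimate $\LL^\pi$ of the three terms on $[-K,K]$.
\begin{itemize}
\item By Lemma \ref{lem:penalty}(b), the second term contributes at most $C-\epsilon c_2\Lambda(\pi)$ for some $c_2>0$.
\item By Lemma \ref{lem:gen}(b), the functions $\LL^\pi H^\rho/\Lambda(\pi)$ are uniformly Lipschitz on $[-K,K]$. The upper limit in the definition of gambling-proof is therefore uniform there. So the first term contributes at most $C+\epsilon c_2\Lambda(\pi)/2$.
\item By Lemmas \ref{lem:gen}(b) and \ref{lem:value}(c), the third term contributes at most $\epsilon c_2\Lambda(\pi)/2$ if $\delta$ is small.
\end{itemize}
Since $\partial_\tau\Psi\ge0$, we obtain $(\LL^\pi-\partial_\tau)\Psi\le C_1$ on $[-K,K]$, with $C_1$ independent of $\pi$ and of small $\delta$. Outside $[-K,K]$, we have $\LL^\pi f\ge0$, so $(\LL^\pi-\partial_\tau)\Psi\le0$ by \eqref{eq:super}.

Moreover, $\Psi(\tau,\cdot)\ge H^\rho\ge U^\rho\ge U$, because $U$ is nondecreasing and $\rho$ is supported in $(0,1)$. Applying \eqref{eq:verify} to $\Phi(t,\cdot)=\Psi(2\delta-t,\cdot)$ on $[0,\delta]$ gives $u(\delta,x)\le\Psi(2\delta,x)+C_1\delta$. As $\delta\downarrow0$, this becomes
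\[
H_0(x)\le(1-\epsilon)H^\rho(x)+\epsilon(U^{**})^\rho(x).
\]
Let $\epsilon\downarrow0$ and let $\rho$ concentrate at $0$. This completes the proof of Theorem \ref{thm:envelope}, with $U^R=H_0$.

\emph{Step 5: if {\rm(G)} fails and $G(x_0)>0$, then $U^R(x_0)<U^{**}(x_0)$.} Choose $f\in C_c^\infty$ with $0\le f\le G$ and $f(x_0)>0$. Choose $K$ so that every $f^\rho$ is supported in $(-K,K)$. On $[-K,K]$, we have $\LL^\pi(U^{**})^\rho\le C-c\Lambda(\pi)$ and $|\LL^\pi f^\rho|\le C\Lambda(\pi)$, uniformly in $\rho$. At a point outside $[-K,K]$, we have $\LL^\pi f^\rho\ge0$, and $\LL^\pi(U^{**})^\rho$ is bounded above in $\pi$ by Lemma \ref{lem:penalty}(b) on a larger interval. Thus $U^{**}-\epsilon f$ is gambling-proof for small $\epsilon>0$, and $U^R\le U^{**}-\epsilon f$. Together with Lemma \ref{lem:value}(c), this proves Theorem \ref{thm:criterion}(b). \qed

\subsection{Proofs of Corollary \ref{cor:jd} and Theorem \ref{thm:explicit}}

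If $\sigma\sigma^\top$ is positive definite, then $\Sigma(\pi)\asymp|\pi|^2$ for large $|\pi|$. If $p<2$, dominated convergence gives
\[
J(\pi)\le\int\min\{|\pi|^2|z|^2,|\pi|^p|z|^p\}\,\dd\nu=o(|\pi|^2).
\]
If $\nu(e^\top z<0)=0$ for a unit vector $e$, then likewise $J(te)\le\int\min\{t^2|z|^2,t|z|\}\,\dd\nu=o(t^2)$. If $p\ge2$ and (D) holds, then $J(\pi)\ge c|\pi|^2$ for large $|\pi|$, by Lemma \ref{lem:gen}(c). This proves Corollary \ref{cor:jd}.

For Theorem \ref{thm:explicit}, let $g=H^\rho$, where $H$ is continuous and $U\le H\le U^{**}$. Fix $x$ and put
\[
\Delta(y)=g(x+y)-g(x)-yg'(x)+A(y^-)^p .
\]
Then $\Delta(y)=O(|y|^{p\wedge2})$ near $0$ and $\Delta(y)=o(|y|^p)$ as $|y|\to\infty$. In cases (a) and (b) we claim that
\begin{equation}\label{eq:expansion}
\LL^\pi g(x)=\tfrac12|\sigma^\top\pi|^2g''(x)-A\int(y^-)^p\,\dd\nu+o(|\pi|^p)\qquad(|\pi|\to\infty).
\end{equation}
If $p>2$, this follows from $|\Delta(y)|\le\epsilon|y|^p+C_\epsilon y^2$. If $p\le2$, then $\int|z|^p\,\dd\nu<\infty$ in both cases. The function $\omega(t)=t^{-p}\sup_{|y|\le t}|\Delta(y)|$ is bounded and tends to $0$ at infinity. So
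\[
\int|\Delta(y)|\,\dd\nu\le|\pi|^p\int|z|^p\omega(|\pi||z|)\,\dd\nu=o(|\pi|^p),
\]
which proves the claim.

(a) Here $p=2$ and $\Lambda(\pi)\asymp|\pi|^2$ for large $|\pi|$. By \eqref{eq:expansion}, $H$ is gambling-proof if and only if $(H^\rho)''\le\kappa$ for all $\rho$. This means that $H(x)-\kappa x^2/2$ is concave. The stated function is the smallest majorant of $U$ with this property. It lies below $U^{**}$, which has the same property.

(b) By \eqref{eq:expansion} and Lemma \ref{lem:gen}(c), $\LL^\pi g(x)<0$ for large $|\pi|$. So $U$ itself is gambling-proof.

(c) For large $|\pi|$, we have $\Sigma(\pi)\le C|\pi|^Y$ and $J(\pi)\ge\nu(1<|y|\le2)\ge c|\pi|^Y$. So (G) fails. The case $Y<p$ is covered by (b).

Let $Y=p$ and take $L$ large. The drift and the jumps with $y\ge-L$ contribute $O(|\pi|^p)$ to $\LL^\pi g(x)$. The remaining jumps contribute at most $-c\int_{y<-L}|y|^p\,\dd\nu\le-c|\pi|^p\log|\pi|$. Again $U$ is gambling-proof.

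Let $Y>p$. Then $\Lambda(\pi)\asymp|\pi|^Y$. The drift and the jumps outside a fixed neighborhood of the origin contribute $O(|\pi|^p)$. Substitute $y=\pi z$ in the remaining integral. By dominated convergence, $|\pi|^{-Y}\LL^\pi g(x)$ tends to the integral in \eqref{eq:stable} as $\pi\to\pm\infty$. So \eqref{eq:stable} characterizes the gambling-proof functions. \qed

\subsection{Proof of Theorem \ref{thm:allT}}

Fix $T$ and $x$. Choose $\bar x$ and $a>0$ with $G>0$ on $[\bar x-a,\bar x+a]$. Take any $K>\max\{|x|,|\bar x|\}+a$.

\emph{Step 1: small and large positions are both costly.} Let $F=\ub^{\delta,\rho}(\tau,\cdot)$. By Lemma \ref{lem:value}(e), $F''\ge-C$ on $[-K-1,K+1]$. Also $F\ge U^{**}$. So on $[-K,K]$ the integrand of $\LL^\pi F$ is at least $-Cy^2$ for $|y|\le1$, and at least $-C|y|^p$ for $|y|>1$. For the position $\pi=sb$ with small $s>0$, this gives
\[
\LL^{sb}F\ge cs|b|^2-Cs^{p\wedge2}.
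\]
Fix $s$ so that the right side is positive. By \eqref{eq:super}, $\partial_\tau\ub^{\delta,\rho}\ge c$ on $[\delta,T]\times[-K,K]$, uniformly in $\delta$ and $\rho$.

We combine this with Lemma \ref{lem:penalty}(a) for small positions, and with Lemma \ref{lem:penalty}(b) and (c) for large ones. By Lemma \ref{lem:regret}(a), there are $0<r<r'$ such that every admissible strategy satisfies
\begin{align}
\ub(T,x)-\E[U^{**}(X_T)]&\ge c\,I(h_0),&h_0&=\one_{\{|\pi|<r\}}+\one_{\{|\pi|>r'\}},\label{eq:r0}\\
\intertext{and, if (G) fails,}
\ub(T,x)-\E[U^{**}(X_T)]&\ge c\,I(h_1),&h_1&=\one_{\{|\pi|<r\}}+\Lambda(\pi)\one_{\{|\pi|>r'\}}.\label{eq:r1}
\end{align}

\emph{Step 2: moderate positions reach the non-concave region.} We adapt the barrier used in proofs of the strong maximum principle. Let
\[
\varphi(s)=\big((a^2-s^2)^+\big)^3,\qquad \zeta=\frac{\bar x-x}{T},\qquad f(t,x')=e^{Mt}\varphi(x'-x-\zeta t).
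\]
We claim that for large $M$,
\begin{equation}\label{eq:barrier}
M\varphi(s)-\zeta\varphi'(s)+\LL^\pi\varphi(s)\ge0\qquad\text{for all }s\in\R\text{ and }r\le|\pi|\le r' .
\end{equation}
This is clear for $|s|\ge a$. It suffices to show that $\LL^\pi\varphi-\zeta\varphi'\ge0$ when $\epsilon:=a-|s|$ is positive and small, uniformly in $\pi$. On the rest of $(-a,a)$, the function $\varphi$ is bounded away from zero and the term $M\varphi$ dominates.

Suppose first that $\sigma\sigma^\top$ is positive definite, and let $\epsilon\le a/4$. Then $\varphi(s)+|\varphi'(s)|\le C\epsilon^2$ and $\varphi''(s)\ge c\epsilon$. The function $\varphi$ is convex on each of the half-lines that make up $\{|s|\ge a/2\}$. Hence the jumps with $|y|\le a/4$ contribute a nonnegative amount. The other jumps contribute at least $-C\epsilon^2\int_{|y|>a/4}(1+|y|)\,\dd\nu\ge-C\epsilon^2$. Altogether, $\LL^\pi\varphi(s)-\zeta\varphi'(s)\ge c\epsilon-C\epsilon^2$, as required.

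Under the other alternative in hypothesis (ii), at $s=\pm a$ we have
\[
\LL^\pi\varphi(s)-\zeta\varphi'(s)=\int\varphi(s+y)\,\dd\nu>0 .
\]
The left side is continuous in $(s,\pi)$. By compactness, it stays positive near $s=\pm a$, uniformly for $r\le|\pi|\le r'$. This proves \eqref{eq:barrier}.

By \eqref{eq:barrier} and Lemma \ref{lem:gen}(b), $(\partial_t+\LL^\pi)f\ge-Ch_1(\pi)$ for all $\pi$. Also $f(T,\cdot)\le CG$. Lemma \ref{lem:regret}(b) therefore gives constants $c_3,C_3>0$ such that every admissible strategy satisfies
\begin{equation}\label{eq:reach}
\E[G(X_T)]\ge c_3-C_3\,I(h_1).
\end{equation}

\emph{Step 3: conclusion.} If a strategy is optimal for the concavified problem, then \eqref{eq:r0} gives $I(h_0)=0$. This is the bound on positions in (a). It also implies $I(h_1)=0$, so $\E[G(X_T)]\ge c_3$ by \eqref{eq:reach}. This proves (a).

Under (G), Theorem \ref{thm:criterion} gives $u=\ub$. A strategy attaining $u(T,x)$ would be optimal for the concavified problem and would have $\E[G(X_T)]=0$. This contradicts (a), and (b) follows.

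If (G) fails, then \eqref{eq:r1} and \eqref{eq:reach} give, for every admissible strategy,
\[
\ub(T,x)-\E[U(X_T)]\ge c\,I(h_1)+\big(c_3-C_3I(h_1)\big)^+\ge c_3\min\{1,c/C_3\}.
\]
This proves (c). \qed

\subsection{Proof of Theorem \ref{thm:fund}}

The envelope of \eqref{eq:fund} is $C^1$ and piecewise smooth, and its second derivative is $O(1+(x^-)^{\alpha})$. So Theorem \ref{thm:allT} applies. Together with Corollary \ref{cor:jd}, Theorems \ref{thm:criterion} and \ref{thm:explicit}, and \eqref{eq:fundtail}, it gives all assertions except $U(B)<U^R(B)$ in (b) and the rate in (c). The former holds because a semiconcave function cannot touch $U$ from above at a convex kink.

Let $p>2$, $T\le1$ and $\lambda=(\alpha-1)/(2\alpha)=(p-2)/(2p-2)$. Note that $\lambda<1/2$.

\emph{Upper bound.} The function $G$ is Lipschitz with compact support. Mollifying at scale $s\le1$ gives a smooth $f\ge0$, supported in a fixed interval $[-K,K]$, with $|f-G|\le Cs$, $|f'|\le C$ and $|f''|\le C/s$. By \eqref{eq:super} and Lemma \ref{lem:penalty}(c), Lemma \ref{lem:regret}(a) applies with $h(\pi)=(c|\pi|^p-C)^+$. By Young's inequality,
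\[
\LL^\pi f\ge-C|\pi|-C\pi^2/s\ge-h(\pi)-Cs^{-p/(p-2)} .
\]
Adding the two parts of Lemma \ref{lem:regret}, we obtain for every strategy started at $B$
\[
\ub(T,B)-\E[U(X_T)]\ge G(B)-Cs-CTs^{-p/(p-2)} .
\]
Take $s=T^\lambda$ and use $\ub(T,B)\le U^{**}(B)+C\sqrt T$. This gives $u(T,B)\le U(B)+CT^\lambda$.

\emph{Lower bound.} Let $k_0$ be the average of the one-sided slopes of $U$ at $B$, and let $k_1>0$ be half their difference. Then for all $y$,
\[
U(B+y)\ge U(B)+k_0y+k_1|y|-C(y^2+|y|^p).
\]
We have $\E R_T=bT\ge0$, $\E|R_T|\ge\sigma\E|\mathbf W_T|\ge c\sqrt T$ and $\E[R_T^2+|R_T|^p]\le CT$. The constant position $\pi=\epsilon T^{-1/(2\alpha)}$ therefore yields
\[
u(T,B)-U(B)\ge c\epsilon T^\lambda-C\epsilon^2T^{2\lambda}-C\epsilon^pT^\lambda .
\]
For a small fixed $\epsilon>0$, the right side is at least $cT^\lambda$. \qed

\end{document}
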